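# Privacy Is Half Excludable: Asymptotically Optimal Markets for Private Counting with Sensitive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A service that sells differential privacy must keep its customers' bids private, and it cannot force anyone to pay. This work determines how well such a market can choose $\epsilon$ for a counting query, when each subject's cost is linear in his exact pure privacy loss and the analyst's cost is $c$ times the squared error. Hiding the bids limits a free rider's loss to twice what he could get by paying, and this factor determines the optimum. Let the $n$ valuations be independent draws from any distribution $F$ of finite positive mean. The least expected social cost of a truthful, voluntary, budget-balanced market, with a constant amount of noise provided free, is $(1+o(1))\,\kappa(F)(2c)^{1/3}n^{2/3}$ for an explicit constant $\kappa(F)$. The lower bound allows Bayesian mechanisms designed for $F$. The upper bound is attained by one dominant-strategy mechanism that does not know $F$, accepts unbounded valuations, and has a public output that is endogenously private in both data and bids with $\delta=0$. For uniform valuations it is asymptotically within 5.2% of the first best. For worst-case valuations in $[0,1]$, the optimal approximation ratio is $\Theta((\log n)^{1/3})$, whereas every market with a common $\epsilon$ has ratio $\Omega(n^{1/3})$.

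**Keywords:** differential privacy, endogenous privacy, markets for privacy, public goods, optimal mechanism design

## 1 Introduction

Many online services let their users pay for more privacy. Differential privacy makes it possible to sell this protection by degree, and so raises the hope that a market could choose $\epsilon$. Two difficulties arise together. Noise added for one user protects the others, so each would like the others to pay for it. Also, a user's demand for privacy may reveal the very fact he wants to hide, so his bid needs as much protection as his data.

The usual remedy for the first difficulty is to exclude those who do not pay. The second difficulty obstructs this remedy. If non-payers are exposed, then an observer who sees that a user was not exposed learns that he paid.

This work measures the obstruction and finds the best market that respects it. With the other bids fixed, every privacy loss available to a subject lies in an interval $[a,2a]$. Only the upper half of a free rider's loss can be bought off. That half is enough to finance a nearly efficient level of privacy for familiar distributions of valuations. A market that forgoes it and offers everyone the same level can fail to provide more than constant privacy, however large the population.

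### 1.1 Related Works

Ghosh and Roth [9] introduce markets in which a subject suffers cost $v_i\epsilon_i$. They show that an analyst cannot buy useful data when valuations are unbounded and sensitive. Nissim, Vadhan and Xiao [20] strengthen this result and bypass it by restricting which changes of type must be hidden. Fleischer and Lyu [8] assume known distributions of costs given the data. Chaudhuri and Courtade [4] protect privacy demands under an add-remove neighbor relation, without incentives. Fallah et al. [7] find Bayesian-optimal mechanisms when valuations are independent of the data and need no protection. Bassily et al. [3] study equilibrium choices of $\epsilon$ with publicly known costs. The public-good nature of privacy is emphasized in [1, 2].

The starting point of this work is Krehbiel [13], who reverses the direction of payment and defines *endogenous* differential privacy, in which the guarantee depends on the input. Her mechanism truthfully selects an efficient common privacy level, with $\delta>0$. She asks whether individual rationality can hold without qualification, and whether endogenous privacy alone overcomes the impossibility of [9]. To our knowledge, no earlier work identifies an optimal market that hides arbitrary changes of unbounded valuations.

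The economic background is the theory of public goods with participation constraints. Free riding prevents efficient provision without exclusion [14, 15]. With unrestricted exclusion, Norman [21] shows that admission fees are asymptotically optimal, and Dobzinski et al. [6] prove logarithmic worst-case lower bounds for cost sharing. Here the feasible amount of exclusion must be derived, and then realized by an actual distribution over outputs.

We borrow several tools: Myerson's payment identity [17], prices computed from the other bids and equal-revenue instances [11], and heavy-tailed noise to hide a noise scale [12, 19]. Lemma 3.3 is a quantitative form of the hybrid step in [20]. Lemma 3.4 is a personalized, asymptotic form of the optimality of geometric noise [10].

### 1.2 Overview

A *market* is a mechanism that is truthful, lets anyone pay nothing, and compensates the analyst in expectation for all but a constant amount of squared error. A *Bayesian market* needs these properties only on average over a prior. The *social cost* is
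$$\mathrm{SC}=\sum_i v_i\epsilon_i+c\cdot\mathrm{err},$$
where $\epsilon_i$ is the exact loss that the public output causes for subject $i$'s bit and bid, and $\mathrm{err}$ is the mean squared error of the count. Section 3.1 gives the definitions.

A planner who knows $V=\sum_i v_i$ and runs the Laplace mechanism obtains the *first best*
$$\mathrm{OPT}(V)=\inf_{\epsilon>0}\,(V\epsilon+2c/\epsilon^2)=(2c)^{1/3}\kappa^*(V),\qquad \kappa^*(x)=3(x/2)^{2/3}.$$

A *lottery* $\pi$ is a distribution of a price $z\in(0,\infty)$. For independent $t\sim F$ and $z\sim\pi$, define
$$r_F(\pi)=\mathrm E[z\,\mathbf 1\{z\le t\}],\qquad u_F(\pi)=\mathrm E[t+\min(t,z)],\qquad \kappa(F)=\inf_{\pi:\,r_F(\pi)>0}\frac{u_F(\pi)}{r_F(\pi)^{1/3}}.$$
To interpret these, suppose that a subject may pay $za$ to reduce his loss from $2a$ to $a$. Then $a\,r_F$ is his expected fee, and $a\,u_F$ is his expected fee plus privacy cost.

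**Theorem 1.1 (Optimal market).** Fix $c>0$. Let the valuations be independent draws from a distribution $F$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$. As $n\to\infty$, every Bayesian market for $F$ satisfies
$$\mathrm E[\mathrm{SC}]\ge(1-o(1))\,\kappa(F)\,(2c)^{1/3}n^{2/3}.$$
A single market, defined for all large $n$ and independent of $F$, attains this bound up to a factor $1+o(1)$ for every such $F$.

The data may depend arbitrarily on the valuations, because loss and error are both worst-case over the data. The ratio $\kappa(F)/\kappa^*(\mu)$ to the first best is below $1.052$ for uniform valuations on $[0,1]$, and below $1.092$ for exponential ones. It equals $1$ exactly when almost every positive valuation is at least half the mean positive valuation. The gap is caused by the privacy of the bids, since it vanishes if they may be revealed (Appendix A).

**Theorem 1.2 (Worst case).** Fix $c>0$. The least value of $\sup_{\mathbf v\in[0,1]^n}\mathrm{SC}(\mathbf v)/(1+\mathrm{OPT}(V))$ over markets is $\Theta((\log n)^{1/3})$. Over markets with $\epsilon_1=\dots=\epsilon_n$, it is $\Omega(n^{1/3})$.

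We also address the two questions from [13]. Endogenous privacy does not let a truthful mechanism buy useful data from subjects with unbounded valuations when $\delta<1/(6n)$; this follows by the method of [20] (Proposition 3.5). For the logarithmic valuations of [13], a truthful, budget-balanced mechanism with a common level cannot be both individually rational and approximately efficient (Theorem 3.6). This corrects a claim in [13]. Personalized levels give unqualified individual rationality and, for bounded valuations of polynomially large total, a $1-o(1)$ fraction of the efficient common-level welfare (Theorem 4.5).

Throughout, subjects respond to their exact privacy loss. This is a substantive assumption, because $\epsilon$ may overstate the harm on typical outputs [5, 18]. In Mechanism 1, which attains the sharp constant, a non-payer's extra loss arises on an event of probability $1/n$. Mechanism 2, which attains the optimal worst-case order, avoids this feature: at high demand its losses can be made arbitrarily close to twice a total variation distance.

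## 2 Preliminaries

Write $x^+=\max(x,0)$. All maps are assumed measurable. For distributions $A,B$, let $D(A,B)$ be the least $\epsilon$ such that $e^{-\epsilon}B(E)\le A(E)\le e^{\epsilon}B(E)$ for all events $E$. This distance satisfies the triangle inequality, is subadditive over independent coordinates, and is at least $2\,\mathrm{TV}(A,B)$. If both outputs include the same uniformly random label, then $D$ is the largest distance conditional on the label.

The Kolmogorov distance is the sup-distance between distribution functions. By the DKW inequality [16], the empirical distribution of $m$ independent draws is at Kolmogorov distance more than $x$ from their law with probability at most $2e^{-2mx^2}$.

Let $L$ have density $e^{-|y|}/2$, so that $D(a+L,a'+L)=|a-a'|$. For $k\ge3$, let $Z_k$ have density $\frac12(1+|y|/k)^{-k-1}$. It has mean $0$ and variance
$$\nu_k=\frac{2k^2}{(k-1)(k-2)}.$$
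Let $U_k=(1-k^{-2})e^{L/k}$, which has mean $1$. Put $g_k(x)=(k+1)\ln(1+x/k)\le(1+1/k)x$.

**Lemma 2.1.** Let $s,s'>0$.

1. The log-likelihood ratio between $a+sZ_k$ and $a'+sZ_k$ has extreme values $\pm g_k(|a-a'|/s)$.
2. $D(sZ_k,s'Z_k)\le k|\ln(s/s')|$ and $D(s^2U_k,s'^2U_k)=2k|\ln(s/s')|$.

*Proof.* The ratio $(ks+|y-a'|)/(ks+|y-a|)$ is at most $1+|a-a'|/(ks)$, with equality at $y=a$. Symmetry gives the other extreme. The derivative in $\ln s$ of the log-density of $sZ_k$ is $-1+(k+1)|y|/(ks+|y|)\in[-1,k]$. Finally, $k\ln(s^2U_k)$ equals $2k\ln s+L$ plus a constant. □

## 3 Lower Bounds for Voluntary Privacy Markets

### 3.1 A Model with Exact Privacy Losses

Subject $i\in[n]$ has a verifiable bit $d_i$ and a valuation $v_i\ge0$. A mechanism $\mathcal M$ receives the bits $\mathbf d$ and the bids $\mathbf v$. Its public output $\mathcal M(\mathbf d,\mathbf v)$ contains an estimate $R$ of $\sum_i d_i$, the payment $P$ to the analyst, and possibly more. It also charges subject $i$ an expected amount $p_i(\mathbf v)$. As in [13], these charges are not part of the public output. Let
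$$\mathrm{err}(\mathbf v)=\max_{\mathbf d}\ \mathrm E\Big(R-\sum_i d_i\Big)^2.$$

**Definition 3.1 (Exact loss).** The loss of subject $i$ at bids $\mathbf v$ is
$$\epsilon_i(\mathbf v)=\sup D\big(\mathcal M(\mathbf d,\mathbf v),\mathcal M(\mathbf d',\mathbf v')\big),$$
where the supremum is over all $\mathbf d$ and all $(\mathbf d',\mathbf v')$ that agree with $(\mathbf d,\mathbf v)$ outside row $i$. We require it to be finite.

Thus $\epsilon_i$ is the smallest function of the bids for which $\mathcal M$ is endogenously private for subject $i$, in the sense of [13], with $\delta=0$. Using the exact loss prevents a mechanism from charging for a better promise while delivering the same protection.

**Definition 3.2 (Market).** A mechanism is a *market* if it has the following properties at every input.

- *Truthful:* the bid $t=v_i$ minimizes $v_i\epsilon_i(t,\mathbf v_{-i})+p_i(t,\mathbf v_{-i})$.
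- *Voluntary:* $p_i(0,\mathbf v_{-i})\le0$.
- *Budget-balanced:* $c(\mathrm{err}(\mathbf v)-3)\le\mathrm E[P]\le\sum_i p_i(\mathbf v)$.

It is a *Bayesian market for $F$* if the first two properties hold, for all $v_i\ge0$, after averaging over $\mathbf v_{-i}\sim F^{n-1}$, and the third holds after averaging over $\mathbf v\sim F^n$. These averages must be finite.

Some noise must be free, since there is no revenue at $\mathbf v=\mathbf 0$. The asymptotic lower bounds hold with any constant in place of $3$.

Individual rationality implies voluntariness, because a subject with $v_i=0$ gains nothing from privacy. Conversely, a market satisfies $v_i\epsilon_i(\mathbf v)+p_i(\mathbf v)\le v_i\epsilon_i(0,\mathbf v_{-i})$. It is therefore individually rational against any default loss that bounds its own losses. For our mechanisms a constant default suffices.

### 3.2 Two Constraints on Privacy Losses

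**Lemma 3.3 (Half excludability).** Every mechanism satisfies $\epsilon_i(t,\mathbf v_{-i})\le2\epsilon_i(t',\mathbf v_{-i})$ for all bids $t,t'$.

*Proof.* The two inputs compared in the definition of $\epsilon_i(t,\mathbf v_{-i})$ both agree with $(\mathbf d,(t',\mathbf v_{-i}))$ outside row $i$. Apply the triangle inequality through that input. □

**Lemma 3.4 (Accuracy forces loss).** Fix $\eta\in(0,1)$ and $\mathbf v$. Let $\sigma=\sqrt{\mathrm{err}(\mathbf v)}+2$ and $b(\mathbf v)=(1-\eta)\sqrt2/\sigma$. At most $4\sigma/\eta$ subjects have $\epsilon_i(\mathbf v)<b(\mathbf v)$. In particular,
$$\sum_i\big(b(\mathbf v)-\epsilon_i(\mathbf v)\big)^+\le6/\eta.$$

*Proof.* Suppose that $N>4\sigma/\eta$ subjects have loss below $b=b(\mathbf v)$. Let $A_j$ be the law of $R$ when the first $j$ of them hold a $1$ and all other subjects hold a $0$. Interpolate linearly to obtain $A_x$ for $x\in[0,N]$. Between integers, $|\partial_xA_x|\le\alpha A_x$ as measures, where $\alpha=e^b-1$.

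Under $A_x$, the variable $Y=R-x$ has second moment at most $\sigma_1^2$, where $\sigma_1=\sigma-1$. Since $e^b-1\le b/(1-b/2)$ and $b/2\le1/\sigma$, we have $\alpha\sigma_1\le(1-\eta)\sqrt2$.

Let $\langle\cdot\rangle$ denote expectation under $A_x$, averaged over $x\in[0,N]$. For $\psi(y)=y$ or $\psi(y)=y|y|/2$, integrating the derivative of $x\mapsto\mathrm E_{A_x}\psi(R-x)$ gives
$$\langle\psi'(Y)\rangle\le\alpha\langle|\psi(Y)|\rangle+\frac{|\mathrm E_{A_0}\psi(Y)|+|\mathrm E_{A_N}\psi(Y)|}{N}.$$
The two choices yield
$$1\le\alpha\langle|Y|\rangle+2\sigma_1/N,\qquad \langle|Y|\rangle\le\alpha\sigma_1^2/2+\sigma_1^2/N.$$
Hence $1\le(1-\eta)^2+(2+\sqrt2)\eta/4<1$, a contradiction. The sum in the statement is therefore at most $4\sigma b/\eta\le6/\eta$. □

For $\mathbf v\in[0,1]^n$, the lemma gives $\mathrm{SC}\ge Vb-6/\eta+c\cdot\mathrm{err}$. Thus no mechanism improves asymptotically on $\mathrm{OPT}(V)$ as $V\to\infty$, even without incentive constraints.

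### 3.3 Buying Data and Selling a Common Level

We first record why the subjects must be the buyers. The following statement uses the more general model of [13]. There the guarantee $\epsilon_i$ may be random and may depend on the data, and every value in its support must be a valid $(\epsilon_i,\delta)$ guarantee for changes to row $i$ of the current input. The argument is essentially that of [20, Theorem 3.4].

**Proposition 3.5.** Suppose that valuations are unbounded, and that every subject receives finite expected compensation of at least $v_i\mathrm E[\epsilon_i]$. Suppose also that either

1. the mechanism is truthful, or
2. $\delta=0$, and the analyst's public payment is integrable and covers the compensation in expectation.

Then the outputs on any two inputs are within total variation $2n\delta$. If $\delta<1/(6n)$, the mechanism cannot guarantee error below $n/2$ with probability $2/3$.

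*Proof.* Fix $\mathbf d$ and $\mathbf v_{-i}$. The compensation for bid $t$ is bounded by some $C$ independent of $t$. In case 1, this is truthfulness for valuation $0$. In case 2, privacy at bid $0$ bounds $\mathrm E|P|$ uniformly in $t$.

Some guarantee in the support at bid $t$ is therefore at most $C/t$. Passing through this input, any two choices of row $i$ give outputs within total variation $2(e^{C/t}-1+\delta)$. Let $t\to\infty$ and change the rows one at a time. The stated accuracy would require distance at least $1/3$ between the all-zero and all-one databases. □

Selling one level to everybody also fails. This is a dominant-strategy form of the classical free-rider argument [14, 15]. Call the profiles in $\{0,1\}^n$ with $j$ ones *layer $j$*, and let $J=\lfloor n/2\rfloor$.

**Theorem 3.6.**

1. If $n\ge60$ and a market has $\epsilon_1=\dots=\epsilon_n=\epsilon$, then the average of $\epsilon$ on layer $J$ is at least $\min(c,1/20)$. The average social cost on that layer is thus $\Omega(n)$.
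2. Suppose instead, as in [13], that a common, possibly random, level $q\ge0$ is worth $v_i\ln(1+q)$ to subject $i$. If a truthful, voluntary mechanism always collects at least $c\,\mathrm E[q]$, then the average of $\mathrm E\ln(1+q)$ on layer $J$ is at most $\ln(1+2/c)$. For $J\ge c$, the efficient value is $\ln(J/c)$.

*Proof.* For part 1, let $e_j$ be the average of $\epsilon$ on layer $j$. Truthfulness makes $e_j$ nonincreasing. A subject bidding $0$ pays at most $0$, and one bidding $1$ pays at most $\epsilon(0,\mathbf v_{-i})-\epsilon(\mathbf v)$. The average revenue on layer $j$ is therefore at most $j(e_{j-1}-e_j)$.

Suppose that $e_J<1/20$. On each later layer, at least half the profiles have $\epsilon\le1/10$. At these profiles, Lemma 3.4 with $\eta=1/2$ gives $\sigma\ge7$, and so $\mathrm{err}\ge25$. Budget balance then gives $e_{j-1}-e_j\ge9c/n$ for $j>J$. Summing yields $e_J\ge c$.

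For part 2, fix the data and let $x_j$ be the average of $\mathrm E\ln(1+q)$ on layer $j$. The same revenue bound and Jensen's inequality give $j(x_j-x_{j-1})\ge c(e^{x_j}-1)\ge0$. With $y_j=e^{-x_j}$, for $j>J$ we obtain
$$y_{j-1}-y_j\ge y_j(x_j-x_{j-1})\ge c(1-y_j)/j\ge c(1-y_J)/n.$$
Summing gives $y_J\ge c(1-y_J)/2$, as required. □

**Remark.** Part 2 uses participation only on layers $J,\dots,n$, so it conflicts with the qualified individual rationality asserted in [13, Lemma C.2]. The third equality in the payment calculation of that proof subtracts an extra $\sum_{j\ne i}\bar v_j$. Indeed, taking $q_{-i}=q$ in the payment rule of [13] shows that every subject pays at least $cq/n$, even if his valuation is $0$.

### 3.4 Lower Bounds for Personalized Levels

For a Bayesian market, put $x_i(t)=\mathrm E\,\epsilon_i(t,\mathbf v_{-i})$ and $x=\frac1n\sum_i x_i$. Myerson's identity [17] says that $x_i$ is nonincreasing, and that the expected charge for bid $t$ exceeds that for bid $0$ by $\int_0^t(x_i(y)-x_i(t))\,dy$. Write $Q=\mathrm E[\mathrm{err}]$. With $t\sim F$, Definition 3.2 and Lemma 3.3 give
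$$\mathrm E[\mathrm{SC}]=n\,\mathrm E[t\,x(t)]+cQ,\qquad c(Q-3)\le n\,\mathrm E\!\int_0^t\!\big(x(y)-x(t)\big)dy,\qquad \sup x\le2\inf x.\tag{1}$$

**Lemma 3.7.** Let $F$ have mean $\mu\in(0,\infty)$. For nonincreasing $w:[0,\infty)\to[0,1]$, put
$$h(w)=\mathrm E[t(1+w(t))],\qquad r(w)=\mathrm E\int_0^t(w(y)-w(t))\,dy.$$
Then $h(w)+r'\ge\kappa(F)\,r'^{1/3}$ for every $r'\in[0,r(w)]$.

*Proof.* Scaling $w$ down scales $r$ and does not increase $h$, so it suffices to take $r'=r(w)$. We have $h+r=\mu+\mathrm E\int_0^tw$. Replacing $w$ by its right-continuous version preserves this sum and does not decrease $r$.

Now $w(t)=\Pr[z>t]$ for a random $z\in[0,\infty]$. Hence $h+r=\mathrm E[t+\min(t,z)]$ and $r=\mathrm E[z\mathbf 1\{z\le t\}]$. Clip $z$ to $[1/M,M]$, apply the definition of $\kappa$, and let $M\to\infty$. Both expectations converge, since their integrands are dominated by $2t$. □

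The same clipping shows that bounded lotteries suffice in the definition of $\kappa(F)$.

*Proof of the lower bound in Theorem 1.1.* Passing to a subsequence, assume that $\mathrm E[\mathrm{SC}]=O(n^{2/3})$, so that $Q=O(n^{2/3})$. Fix $\eta$, take $b(\mathbf v)\in[0,1]$ from Lemma 3.4, and let $\bar b=\mathrm E\,b(\mathbf v)$. By convexity,
$$\bar b\ge\frac{(1-\eta)\sqrt2}{\sqrt Q+2}=\Omega(n^{-1/3}).\tag{2}$$

We first show that few types can expect a loss much below $\bar b$. Let $b_i(t)=\mathrm E\,b(t,\mathbf v_{-i})$. By independence, the variables $b_i(v_i)-\bar b$ are projections of $b-\bar b$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $1$. Lemma 3.4 and Jensen's inequality give $\sum_i\mathrm E(b_i(t)-x_i(t))^+\le6/\eta$. Consequently,
$$\mathrm E(\bar b-x(t))^+\le n^{-1/2}+\frac6{\eta n}.\tag{3}$$

Let $\tilde x=\max(x,\bar b)$, $a=\inf\tilde x\ge\bar b$, and $w=\tilde x/a-1$. By (1), $w$ is nonincreasing with values in $[0,1]$. Also $0\le\tilde x-x\le a$. Splitting at $t=n^{1/12}$ and using (2) and (3),
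$$\mathrm E[t(\tilde x(t)-x(t))]\le O(n^{-5/12})+a\,\mathrm E[t\,\mathbf 1\{t>n^{1/12}\}]=o(a).$$
Put $\theta=cQ/(na)$. Since $x\le\tilde x$ and $na\to\infty$, (1) now gives
$$\mathrm E[\mathrm{SC}]\ge na\,(h(w)+\theta-o(1)),\qquad \theta\le r(w)+o(1).$$

Because $h(w)\ge\mu$, we have $a=O(n^{-1/3})$. Then (2) gives $Q=\Theta(n^{2/3})$ and $\theta=\Theta(1)$. Apply Lemma 3.7 with $r'=\min(\theta,r(w))=\theta-o(1)$:
$$\mathrm E[\mathrm{SC}]\ge(1-o(1))\,\kappa(F)\,na\,\theta^{1/3}=(1-o(1))\,\kappa(F)\,n^{2/3}(cQa^2)^{1/3}.$$
By (2), $Qa^2\ge2(1-\eta)^2-o(1)$. Let $\eta\to0$. □

**Theorem 3.8.** Every market has a profile $\mathbf v\in[0,1]^n$ with $\mathrm{SC}(\mathbf v)=\Omega((\log n)^{1/3})\,(1+\mathrm{OPT}(V))$.

*Proof.* Let $t_0=n^{-1/2}$. Draw valuations independently from the distribution on $[t_0,1]$ with $\Pr[t\ge z]=t_0/z$. Its mean is $\mu=t_0\Lambda$, where $\Lambda=1+\frac12\ln n$. We may assume that the expected social cost is finite, so that (1) applies.

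Let $a=\inf x$ and $H=n\,\mathrm E[t\,x(t)]\ge n\mu a$. The function $x-a$ is a mixture of unit downward steps of total weight at most $a$. A step at $z$ contributes at most $z\Pr[t\ge z]\le t_0$ to the expected integral in (1). Thus
$$c(Q-3)\le nt_0a\le H/\Lambda.$$

For large $n$, Chebyshev's and Markov's inequalities show that $V\ge n\mu/2$ and $\mathrm{err}\le2Q$ hold together with probability at least $1/4$. Lemma 3.4 with $\eta=1/2$ gives
$$H+12\ge\mathrm E[Vb]=\Omega\big(n\mu/\sqrt{1+Q}\big)=\Omega\big(n\mu/\sqrt{1+H/\Lambda}\big).$$
Since $n\mu\ge\sqrt n$, this forces $H=\Omega(\Lambda^{1/3}(n\mu)^{2/3})$. By concavity, $\mathrm E[1+\mathrm{OPT}(V)]=O((n\mu)^{2/3})$. Some profile therefore has the claimed ratio. □

## 4 Optimal Endogenous Privacy Markets

A matching mechanism must use almost the whole interval $[a,2a]$ while estimating the count almost as well as the Laplace mechanism at level $a$. It must also learn the prices and the level from the bids. Since this learning leaks information, it could itself change a subject's loss and with it his incentives.

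We resolve these requirements by singling out one random subject. When subject $i$ is singled out, the only output that depends on his row is a noisy copy of his bit, whose loss can be set exactly. When someone else is singled out, $i$ affects the count, the prices and the level, but his loss is no larger. His overall loss is the maximum of the two, so only the first matters for incentives.

### 4.1 A Prior-Free Market

Fix the parameters
$$k=\lceil\ln n\rceil,\quad m=k^3,\quad\lambda=k^{-2},\quad\beta=1+\frac5k,\quad\tau=\frac{\lambda}{k(m+1)},\quad c'=c\nu_k(1+\lambda)^2.$$
For each empirical distribution $G$ of $m$ points in $[0,k]$, fix a lottery $\pi_G$ on $(0,k]$ such that
$$u_G(\pi_G)\le(\kappa(G)+1/k)\,r_G(\pi_G)^{1/3}.\tag{4}$$
If all the points are $0$, use the price $1$. Otherwise such a lottery exists, because lowering a price to $k$ neither raises $u_G$ nor lowers $r_G$. By rounding prices down, it can be taken finitely supported and rational. Choosing the first such lottery in a fixed enumeration makes the choice measurable.

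**Mechanism 1** Optimal Privacy Market

*Inputs:* bits $\mathbf d\in\{0,1\}^n$ and bids $\mathbf v\in[0,\infty)^n$.

1. Let $\bar v_i=\min(v_i,k)$. Let $\pi_i$ be the average of $\pi_G$ over the empirical distributions $G$ of all $(n-1)^m$ sequences of $m$ draws from $\bar{\mathbf v}_{-i}$.
2. With $z\sim\pi_i$, let $w_i=\Pr[z>v_i]$ and $r_i=\mathrm E[z\mathbf 1\{z\le v_i\}]$. Let $\rho=\sum_i r_i$.
3. Let $s(\mathbf v)=\max\{1,\min\{\tau\rho,(\rho/c')^{1/3}\}\}$ and $s_i=s(0,\mathbf v_{-i})$.
4. Charge $p_i=\beta r_i/s_i$.
5. Draw $I\in[n]$ uniformly. Using independent noises, publish $I$ and
$$R=\tfrac12+\sum_{j\ne I}d_j+s_IZ_k,\qquad B=\frac{\beta w_I(2d_I-1)}{s_I}+L,\qquad P=c\big(\nu_ks_I^2U_k-\tfrac{11}4\big).$$

**Theorem 4.1.** For all sufficiently large $n$, Mechanism 1 is a market and has $\epsilon_i\le3$. For every $F$ of finite positive mean and $\mathbf v\sim F^n$,
$$\mathrm E[\mathrm{SC}]\le(1+o(1))\,\kappa(F)(2c)^{1/3}n^{2/3}.$$

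This theorem completes the proof of Theorem 1.1. We bound the sensitivity of the prices and the level (Lemma 4.2), compute the losses (Lemma 4.3), verify the market properties (Lemma 4.4), and then bound the cost.

### 4.2 Sensitivity of Prices and Level

**Lemma 4.2.** Changing $v_i$ leaves $\pi_i$ and $s_i$ unchanged. It changes each other $\pi_j$ by at most $m/(n-1)$ in total variation, and it changes $s$ and each $s_j$ by at most $\lambda$. In particular, $|s_i-s|\le\lambda$.

*Proof.* At most a fraction $m/(n-1)$ of the sequences defining $\pi_j$ include subject $i$. Prices are at most $k$, so $r_i$ changes by at most $k$, and the other $r_j$ change by at most $km$ in total.

The function $\rho\mapsto\min\{\tau\rho,(\rho/c')^{1/3}\}$ is concave and nondecreasing with initial slope $\tau$. It is therefore $\tau$-Lipschitz, and $s$ changes by at most $\tau k(m+1)=\lambda$. The claims about the $s_j$ follow from their definition. □

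### 4.3 Exact Losses and Market Properties

**Lemma 4.3.** For large $n$, $\epsilon_i(\mathbf v)=\beta(1+w_i)/s_i$.

*Proof.* Compare two inputs that differ only in row $i$, and condition on $I$.

If $I=i$, only the mean of $B$ changes. Its alternative value lies in $[-\beta/s_i,\beta/s_i]$. Since prices are positive, bid $0$ has weight $1$, so both endpoints occur. The largest distance is thus exactly $\beta(1+w_i)/s_i$.

Suppose that $I=j\ne i$, and let $s_-$ be the smaller of the two values of $s_j$. By Lemma 4.2, $s_i\le s_-+2\lambda\le(1+2\lambda)s_-$. By Lemmas 2.1 and 4.2, the distances for $R$, $P$ and $B$ are at most
$$\frac{1+1/k+k\lambda}{s_-},\qquad\frac{2k\lambda}{s_-},\qquad\frac{\beta\,(m/(n-1)+\lambda)}{s_-}.$$
Their sum is at most $(1+4/k+O(k^{-2}))/s_i$, which is at most $\beta/s_i$ for large $n$. The case $I=i$ therefore attains the maximum. □

In particular, the bids $0$ and $k$ give losses in the ratio $2$, so Lemma 3.3 is tight. Also $\epsilon_i\le2\beta\le3$ for large $n$.

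**Lemma 4.4.** For large $n$, Mechanism 1 is a market.

*Proof.* By Lemma 4.3, a subject of valuation $t$ who bids $v_i$ has total cost
$$\frac\beta{s_i}\Big(t+\mathrm E_{z\sim\pi_i}\big[t\,\mathbf 1\{z>v_i\}+z\,\mathbf 1\{z\le v_i\}\big]\Big).$$
His bid affects neither $s_i$ nor $\pi_i$, and $v_i=t$ minimizes the integrand for every $z$. Bid $0$ is charged nothing.

We have $\mathrm{err}=\frac14+\frac{\nu_k}n\sum_i s_i^2$, so $\mathrm E[P]=c(\mathrm{err}-3)$. Since $s_i\le(1+\lambda)s$ and $\beta\ge1+\lambda$, the revenue is at least $\rho/s$. If $s>1$, then $\rho\ge c's^3$, and so
$$\rho/s\ge c's^2\ge c(\mathrm{err}-\tfrac14)\ge\mathrm E[P].$$
If $s=1$, then $\mathrm{err}\le\frac14+\nu_k(1+\lambda)^2\le3$ for large $n$, and so $\mathrm E[P]\le0$. □

### 4.4 Social Cost

*Proof of the cost bound in Theorem 4.1.* Let $\mathcal E$ be the event that the empirical distribution of $\mathbf v$ is within $n^{-1/4}$ of $F$ in Kolmogorov distance. By DKW, $\mathcal E$ fails with probability $e^{-\Omega(\sqrt n)}$, even conditional on any one bid. Since $\mathrm{SC}\le3V+O(nk)$, failure contributes $o(1)$ to the expectation. Fix $\mathbf v\in\mathcal E$. All estimates below are uniform on $\mathcal E$.

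If two distributions on $[0,k]$ are within Kolmogorov distance $x$, their values of $r$ and $u$ differ by at most $2kx$ for every lottery on $(0,k]$. For these lotteries, capping $F$ at $k$ preserves $r_F$ and changes $u_F$ by $\mathrm E(t-k)^+=o(1)$.

Let $G$ be the empirical distribution of $m$ draws with replacement from all of $\bar{\mathbf v}$, and let $\pi=\mathrm E[\pi_G]$. By DKW, with probability $1-o(1)$, $G$ is within $k^{-5/4}$ of the empirical distribution of $\bar{\mathbf v}$. In that case, $r_G$ and $u_G$ are within $o(1)$ of $r_F$ and $u_F$, uniformly over lotteries on $(0,k]$. Testing fixed bounded lotteries that are nearly optimal for $F$ shows that $\kappa(G)\le\kappa(F)+o(1)$. Hence (4) gives
$$u_F(\pi_G)\le\kappa(F)\,r_F(\pi_G)^{1/3}+o(1).$$
For the remaining $G$, we have $u_F(\pi_G)\le2\mu$. Both $u_F$ and $r_F$ are linear in the lottery, and the cube root is concave. Averaging over $G$ therefore gives
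$$u_F(\pi)\le\kappa(F)\,r^{1/3}+o(1),\qquad\text{where } r=r_F(\pi).\tag{5}$$
Since $u_F(\pi)\ge\mu$, the number $r$ is bounded away from $0$.

Each $\pi_i$ is within $m/n$ of $\pi$ in total variation, and $km/n=o(1)$. Thus
$$\rho=n(r+o(1)),\qquad\sum_i\bar v_i(1+w_i)+\rho=n(u_F(\pi)+o(1)).$$
As $1/\tau$ is polylogarithmic and $c'\to2c$, it follows that $s=(1+o(1))(nr/2c)^{1/3}$. Moreover,
$$c\cdot\mathrm{err}=(1+o(1))\,2cs^2=(1+o(1))\,\rho/s.$$
Lemma 4.3 now gives
$$\mathrm{SC}\le(1+o(1))\frac{n\,u_F(\pi)}s+O(n^{-1/3})\sum_i(v_i-k)^+.$$
By (5), the first term is at most $(1+o(1))\kappa(F)(2c)^{1/3}n^{2/3}$. The second has expectation $o(n^{2/3})$, because $F$ has finite mean. □

### 4.5 Worst-Case and Logarithmic Valuations

The next mechanism uses a fixed ladder of prices. On every run it publishes a second count, weighted toward the low bidders. It has two versions, in which subject $i$'s privacy cost is $v_i\phi(\epsilon_i)$. Fix an integer $K\ge3$.

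- The *linear* version has $\phi(\epsilon)=\epsilon$ and $\gamma=3$.
- The *logarithmic* version has $\phi(\epsilon)=2\ln(\epsilon/3K)$ and $\gamma=2$.

In the second version, subject $i$ receives value $v_i\ln(1+q_i)$, where $1+q_i=(3K/\epsilon_i)^2$. This follows the valuations of [13] and the scaling $\epsilon\propto q^{-1/2}$ recommended there.

For $n\ge2$, reset the parameters to
$$k=K^2,\qquad m=\lceil\log_2n\rceil,\qquad\tau=\min\{1/(64k),\,1/(18c)\}.$$
Let $t_0=0$, and let $t_j=2^{j-m-1}$ for $1\le j\le m$. Put $\omega_j=1-j/m$.

**Mechanism 2** Tiered Privacy Market

1. Let $j_i$ be the largest $j$ with $t_j\le v_i$. Let $W=\sum_i t_{j_i}$ and $s=(1+\tau W/m)^{1/\gamma}$.
2. Using independent noises, publish
$$R=\sum_i d_i+sZ_k,\qquad B=K\sum_i\omega_{j_i}(2d_i-1)+sZ_k',\qquad P=c(\nu_ks^2U_k-3).$$
3. With $\epsilon_i^{(j)}=\epsilon_i(t_j,\mathbf v_{-i})$, charge
$$p_i=\sum_{j=1}^{j_i}t_j\big(\phi(\epsilon_i^{(j-1)})-\phi(\epsilon_i^{(j)})\big).$$

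**Theorem 4.5.** Each version of Mechanism 2 is truthful for its cost function, voluntary and budget-balanced on all of $[0,\infty)^n$, and has $\epsilon_i\le3K/s$. Moreover:

1. The linear version has $\mathrm{SC}(\mathbf v)=O(1+V^{2/3}(\log n)^{1/3})$ for $\mathbf v\in[0,1]^n$.
2. In the logarithmic version, every truthful subject has nonnegative utility. For $\mathbf v\in[0,1]^n$ with $V\ge1$,
$$\sum_i v_i\ln(1+q_i)-c\cdot\mathrm{err}\ \ge\ V\ln(V/m)-O(V).$$
3. For every input and every $i$, some change of row $i$ moves the output by a total variation distance satisfying $2\,\mathrm{TV}\ge(1-O(1/K+K/s))\,\epsilon_i(\mathbf v)$.

The constants in parts 1 and 2 depend only on $K$ and $c$. The constant in part 3 is absolute.

The proof is in Appendix B. Part 1, together with Theorems 3.6 and 3.8, proves Theorem 1.2. The efficient welfare in [13] is $\max_{q\ge0}(V\ln(1+q)-cq)=V\ln V+O(V)$ for $V\ge1$. Part 2 attains a $1-o(1)$ fraction of it whenever $V\ge n^{\Omega(1)}$. By Theorem 3.6, a common level can guarantee only an $O(1/\log n)$ fraction.

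## 5 Open Questions

The constant $\kappa(F)$ is specific to costs that are linear in the pure privacy loss. The proof of Lemma 3.3 applies to every metric on output distributions, but the accuracy cost of using the whole factor of two may differ. What is the optimal constant when subjects measure their loss in total variation?

Our upper bounds publish a single count and keep the individual charges out of the public output. It remains open to find the optimal market for many queries, or with privacy against subjects who pool their bills. Finally, Mechanism 1 averages over quasipolynomially many samples, and we do not give a polynomial-time implementation.

## A Properties of the Optimal Constant

**Proposition A.1.** Let $F$ have mean $\mu\in(0,\infty)$, and let $t_*$ be the essential infimum of its positive values.

1. $\kappa(F)\ge\kappa^*(\mu)$, with equality if and only if $t_*\Pr[t>0]\ge\mu/2$.
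2. If $F$ has a density $f$ and $zf(z)/(1-F(z))$ is nondecreasing where $F(z)<1$, then single prices suffice in the definition of $\kappa(F)$.

*Proof.* We have $u_F=\mu+r_F+\mathrm E[t\mathbf 1\{t<z\}]$. The function $(\mu+r)/r^{1/3}$ has its unique minimum $\kappa^*(\mu)$ at $r=\mu/2$. This proves the inequality. Under the stated condition, the price $\mu/(2\Pr[t>0])$ gives equality.

Conversely, equality requires lotteries with $r_F\to\mu/2$ and $\mathrm E[t\mathbf 1\{t<z\}]\to0$. The second limit forces $\Pr[z>t_*+x]\to0$ for every $x>0$. Every price has $r_F\le\mu$, so $\mu/2\le(t_*+x)\Pr[t>0]$. Let $x\to0$.

For part 2, along single prices we have $dr_F/du_F=1-zf(z)/(1-F(z))$. Thus $r_F$ is a concave function of $u_F$. Replacing a lottery by the single price with the same $u_F$ does not lower $r_F$. □

For the uniform distribution on $[0,1]$, price $z$ has $u_F=\frac12+z-\frac{z^2}2$ and $r_F=z(1-z)$. Taking $z=0.21$ gives $\kappa/\kappa^*<1.052$. For the exponential distribution of mean $1$, we have $u_F=2-e^{-z}$ and $r_F=ze^{-z}$. Taking $z=0.4$ gives $\kappa/\kappa^*<1.092$. Both ratios are invariant under scaling.

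Suppose instead that only the bits needed protection. Run the Laplace mechanism at the efficient level $\epsilon^*=(4c/n\mu)^{1/3}$. Also release the bit of every non-payer at level $M\epsilon^*$, and set the fee to $Mz\epsilon^*$, where $Mz\Pr[t\ge z]=\mu/2$. The expected revenue is $n\mu\epsilon^*/2$, which is exactly the analyst's cost. The extra privacy cost per subject is at most
$$\frac{\mu\epsilon^*}2\cdot\frac{\Pr[0<t<z]}{\Pr[t\ge z]}.$$
Letting $z\to0$ shows that Bayesian markets would then approach the first best for every $F$.

## B Proof of Theorem 4.5

**Losses.** Fix $i$ and $\mathbf v_{-i}$, and let $s_i$ be the scale when $i$ bids $0$. For every bid of $i$, we have $s_i\le s\le s_i+\tau/m$. Let $\mathcal M^\circ$ be the output with $s$ replaced by $s_i$. Applying Lemma 2.1 to its three coordinates gives
$$D(\mathcal M,\mathcal M^\circ)\le4k\ln(s/s_i)\le\frac1{16ms_i}.\tag{6}$$

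Under $\mathcal M^\circ$, flipping $d_i$ and bidding $0$ maximizes the shifts of $R$ and $B$ simultaneously. Put $x_j=K(1+\omega_j)/s_i$. By Lemma 2.1, the loss under $\mathcal M^\circ$ in tier $j$ is exactly $g_k(1/s_i)+g_k(x_j)$. By (6), $\epsilon_i^{(j)}$ differs from this by at most $1/(8ms_i)$.

On $[0,2K]$ we have $\frac12\le g_k'\le1+1/k$. Hence
$$\epsilon_i^{(j-1)}-\epsilon_i^{(j)}\ge\frac K{4ms_i},\qquad\epsilon_i^{(j)}\le x_j+\frac2{s_i}\le\frac{3K}s.\tag{7}$$

**Incentives.** The output depends on a bid only through its tier. Moving from tier $j-1$ to tier $j$ changes a subject's total cost by $t_j-v_i$ times a number that is positive by (7). The truthful tier is therefore optimal, and tier $0$ pays nothing. In the logarithmic version, (7) gives $q_i\ge0$ in every tier. Bid $0$ thus has nonnegative utility, and so does the truthful bid.

**Budget.** Since $k\ge9$, we have $\nu_k\le3$. Therefore $\mathrm E[P]=c(\mathrm{err}-3)\le3c(s^2-1)$. Keep only the last term of each charge. In the linear version, (7) gives revenue at least
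$$\frac{KW}{4ms}=\frac{K(s^3-1)}{4\tau s}\ge3c(s^2-1).$$
In the logarithmic version, (7) and $\ln(a/b)\ge(a-b)/a$ show that each difference of $\phi$ is at least $1/(6m)$. The revenue is then at least
$$\frac W{6m}=\frac{s^2-1}{6\tau}\ge3c(s^2-1).$$

**Welfare.** For $v_i\le1$, we have $t_{j_i}\le v_i\le2t_{j_i}+1/n$. Thus $(V-1)/2\le W\le V$, and so $s^\gamma=\Theta(1+V/m)$. In the linear version,
$$\mathrm{SC}\le3KV/s+3cs^2=O(1+V^{2/3}m^{1/3}).$$
In the logarithmic version, $1+q_i\ge s^2$. For $V\ge1$, the welfare is therefore at least
$$V\ln s^2-3cs^2\ge V\ln(V/m)-O(V).$$

**Total variation.** Flip $d_i$, change the bid to $0$, and write $x=x_{j_i}$. Under $\mathcal M^\circ$, the two laws of $B$ are shifts of a symmetric unimodal law. Their total variation distance is
$$\Pr[|Z_k|\le x/2]\ge x/2-x^2/4.$$
Using (6) and $2\,\mathrm{TV}\le D$, the actual outputs satisfy $2\,\mathrm{TV}\ge x-x^2/2-1/(8s_i)$. By (7), $\epsilon_i\le x+2/s_i$. Since $1/s_i\le x/K$ and $x\le3K/s$, part 3 follows. □
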